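# The Number of Particles Needed to Approximate the Likelihood of Random Graph Hidden Markov Models for Percolation in Noisy Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional brain networks recorded during a seizure grow in a way that resembles percolation. Zhu et al. (2021) compare two percolation regimes for such data by fitting a random graph hidden Markov model (RG-HMM) to each and approximating the likelihoods with a bootstrap particle filter. We determine how many particles this approximation needs. We take $N$ nodes, order $N$ equally spaced snapshots generated by the model, a known initial network with $O(N)$ edges, and fixed known parameters under which births outpace deaths. The threshold is $\exp\{(H+o(1))\log^2N\}$ particles, for an explicit $H>0$ common to both regimes. Above it, the bootstrap estimate has vanishing relative error. Below it, every filter with unbiased path weights that selects its states without seeing later snapshots returns a vanishing fraction of the likelihood. With polynomially many particles, the bootstrap filter finds a vanishing fraction of the new edges, and its log-likelihood is too small by at least order $N^2$, although the log Bayes factor is $O(N)$. Looking ahead by a small multiple of $\log N$ snapshots still leaves a superpolynomial threshold. If the initial network has order $N$ edges, a large multiple gives a polynomial-time algorithm.

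*Keywords: particle filtering, Erdős–Rényi model, product rule, Bayes factor, lower bound, look-ahead*

## 1 Introduction

During an epileptic seizure, coupling between brain regions can spread quickly, and a large connected component then forms in the functional network. Viles et al. (2016) asked whether noisy observations of this growth can separate classical Erdős–Rényi (ER) percolation from the product rule (PR) of Achlioptas et al. (2009). Zhu et al. (2021) gave a likelihood-based answer. In their RG-HMM, edges are born and die in continuous time, and the network is seen through noisy snapshots.

Both their EM algorithm and their Bayes factor rely on the bootstrap particle filter (Gordon et al., 1993), at a cost linear in the number $B$ of particles. Their simulations suggest that $B$ must be large. On 20 nodes, a type-I error rate of 0.03 is estimated as 0.112 with 50,000 particles, and as 0.079 with a million. How must $B$ grow with the network, and could a better filter avoid this growth?

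In this paper we answer both questions for the likelihood. We work with fixed known parameters, a growing network with $O(N)$ edges, a known initial state, and order $N$ snapshots. The critical number of particles is $N^{(H+o(1))\log N}$. The bootstrap filter attains this threshold, and no unbiased change of proposal or resampling scheme lowers $H$ unless it uses later snapshots. We also quantify the failure of the bootstrap filter when $B$ is polynomial in $N$, and derive an upward bias in the EM update of the type-I error rate. Finally, for initial networks with order $N$ edges, we give a polynomial-time algorithm with look-ahead of order $\log N$. That order cannot be reduced.

Known collapse results for high-dimensional filters concern the spread of the weights in a single update (Bengtsson et al., 2008; Snyder et al., 2015). In the RG-HMM only $O(1)$ edges change in a typical update, and the difficulty accumulates over order $\log N$ updates. Chatterjee and Diaconis (2018) identify the sample size needed for importance sampling. Golowich et al. (2026) give guarantees for sequential Monte Carlo in terms of tails of density ratios. They also construct instances of horizon $M$ on which filters without look-ahead need $\Omega(\log M/\log\log M)$ particles. Look-ahead methods are surveyed by Lin et al. (2013). Later work on noisy dynamic networks treats subgraph densities (MacDonald and Kolaczyk, 2026), and we know of no earlier bound on the particle requirement of the RG-HMM.

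Our reduction to an information quantity adapts the truncation argument of Chatterjee and Diaconis and the conditional particle filter of Andrieu et al. (2010, 2018). Our contributions are the evaluation of that quantity for the RG-HMM, the analysis below the threshold, and the polynomial-time algorithm.

Section 2 defines the model and the class of filters. Section 3 gives the threshold, and Section 4 describes the bootstrap filter below it. Section 5 treats look-ahead and testing, and Section 6 is a discussion. All proofs are in the Supplement that follows.

## 2 Model Definition

We identify a graph on $N$ nodes with its edge set, and write $n=\binom N2$ and $\ell=\log N$. The unit of time is the interval between snapshots.

### 2.1 Continuous-time Percolation Models

The latent process $X(t)=(W(t),G(t))$ jumps at the times of a Poisson process of rate $\lambda$. In the notation of Zhu et al., $\lambda=\gamma/\kappa$. At a jump, $W\in\{0,1\}$ is first updated using

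$$\mathsf P=\begin{pmatrix}1-p&p\\ q&1-q\end{pmatrix},$$

except that it is forced to 1 if the graph is empty and to 0 if the graph is complete. The new value is the *type* of the jump. Type 1 adds a non-edge, and type 0 deletes an edge.

The pair that changes is drawn from a *rule*, which depends on the current graph and the type.

- The **ER rule** draws uniformly from the available pairs.
- The **PR rule** draws two available pairs independently and uniformly. It scores each by the product of the component sizes of its endpoints, computed with that pair absent. A birth takes the lower score and a death takes the higher, with ties broken by the order of drawing.

A rule is *bounded* if, for a constant $K$, it gives each of the $k$ available pairs probability at most $K/k$. ER has $K=1$ and PR has $K=2$.

### 2.2 Random Graph Hidden Markov Model (RG-HMM)

Write $X_m=(W_m,G_m)$ for the state at time $m$. We observe graphs $Y=(Y_1,\dots,Y_M)$. Given the latent process, the indicators $Y_m(e)$ are independent, with mean $1-\beta$ if $e\in G_m$ and mean $\alpha$ otherwise. We write $f$ for probability mass functions under the model. The likelihood is $Z=f(Y)=\sum_x f(x,Y)$, where $x=(x_1,\dots,x_M)$.

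Throughout, $N\to\infty$ under the following assumptions.

- **(A1)** The parameters $\lambda>0$, $0<q<p<1$ and $\alpha,\beta\in(0,1/2)$ are fixed and known, and the rule is bounded.
- **(A2)** $M=\lfloor\tau N\rfloor$ for a fixed $\tau>0$.
- **(A3)** $X_0=(1,G_0)$ is deterministic and known, and $|G_0|=O(N)$. The graph $G_0$ may be empty.

The network gains $v=\lambda(p-q)/(p+q)$ edges per snapshot on average. Thus (A2) is the time scale on which the mean degree changes by a constant, which is the scale of percolation.

### 2.3 Particle Filters

The **bootstrap filter** starts with $B$ copies of $X_0$. To form each particle $X_m^i=(W_m^i,G_m^i)$, it independently selects a parent at time $m-1$, with probability proportional to its weight, and runs the latent process from that parent for one unit of time. The new weight is $g_m(X_m^i)$, where $g_m(x)=f(Y_m\mid X_m=x)$. The estimate of $Z$ is

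$$\hat Z=\prod_{m=1}^M\frac1B\sum_{i=1}^Bg_m(X_m^i).$$

Our lower bound applies to a much larger class.

**Definition 2.1.** A *filter with $B$ states and look-ahead $d\ge0$* is a randomized procedure that selects sets $\mathcal S_1,\dots,\mathcal S_M$ of at most $B$ states each. The set $\mathcal S_m$ depends only on internal randomness and on the snapshots up to time $m+d$. The output has the form $\hat Z=\sum_x\hat w(x)$, where the nonnegative path weights may depend on all the data and satisfy:

1. $\hat w(x)=0$ unless $x_m\in\mathcal S_m$ for all $m$;
2. $E[\hat w(x)\mid Y]\le f(x,Y)$ for every $x$ and every value of $Y$.

Running time is unrestricted, and the weights need not be listed individually. For the bootstrap filter, $\hat w(x)$ is $\hat Z$ times the normalized final weight of the particles with ancestral line $x$. Guided, auxiliary and fully adapted filters with unbiased resampling also qualify, as does the forward algorithm pruned to $B$ states. Methods that rewrite the distant past, or that represent many states implicitly, need not qualify.

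## 3 Particle Threshold for RG-HMM

### 3.1 Unresolved Edge Changes

One snapshot supplies the following mean evidence for a present edge and for an absent edge, respectively:

$$D_1=(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha},\qquad D_0=\alpha\log\frac{\alpha}{1-\beta}+(1-\alpha)\log\frac{1-\alpha}{\beta}.$$

A birth must be located among order $N^2$ pairs, and a death among order $N$ edges. After $u\ell$ snapshots, the remaining uncertainty about a jump of type $w$ should therefore be about $\ell\psi_w(u)$, where

$$\psi_w(u)=(1+w-D_wu)_+ .$$

This is the usual delay calculation of change-point detection (Lorden, 1971). Both functions vanish beyond $u_*=\max(2/D_1,1/D_0)$. At any time, order $\ell$ jumps are unresolved, so a filter must cover $e^{\Theta(\ell^2)}$ combinations. It must do so even in the busiest stretch of the record, which introduces a large deviation problem.

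### 3.2 The Threshold

Let $\rho(s_0,s_1)$ be the largest eigenvalue of the matrix $(\mathsf P_{ww'}e^{s_{w'}})_{w,w'\in\{0,1\}}$. For $\delta\ge0$ define

$$\Gamma_\delta(\theta)=\lambda\int_\delta^\infty\big\{\rho(\theta\psi_0(u),\theta\psi_1(u))-1\big\}\,du,\qquad H(\delta)=\inf_{\theta>0}\frac{1+\Gamma_\delta(\theta)}{\theta}.$$

We have $H(\delta)>0$ exactly when $\delta<u_*$, and

$$H:=H(0)>\frac{\lambda}{p+q}\Big(\frac{2p}{D_1}+\frac{q}{2D_0}\Big).\tag{1}$$

**Theorem 3.1.** *Assume (A1)–(A3), let $Z$ be the likelihood of the model that generated the data, and fix $\varepsilon>0$ and $\delta\ge0$.*

*(a) For every filter with look-ahead at most $\delta\log N$ and $\log B\le(H(\delta)-\varepsilon)\log^2N$, we have $\hat Z/Z\to0$ in probability.*

*(b) For the bootstrap filter with $\log B\ge(H+\varepsilon)\log^2N$, we have $E|\hat Z/Z-1|\to0$.*

The proof is in Sections S2–S4 of the Supplement. The threshold does not depend on the rule. To first order in $\log B$, the filter of Zhu et al. is optimal among all filters with look-ahead $o(\log N)$, since $H(\delta)\to H$ as $\delta\to0$.

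## 4 The Bootstrap Filter Below the Threshold

### 4.1 Tracking, Likelihood and EM

Let $\mathcal N=\bigcup_{m\le M}G_m\setminus G_0$ be the set of true new edges. The EM update $\hat\alpha$ of Zhu et al. is computed from a sample of ancestral lines. It is the proportion of their non-edges, pooled over lines and times, that are observed as edges.

**Theorem 4.1.** *Assume (A1)–(A3), with data generated by any bounded rule. Run the bootstrap filter at the true parameter values, either with the PR rule and $B\le N^b$ for a fixed $b$, or with the ER rule and $\log B=o(\log^2N)$. Let $Z$ be the exact likelihood under the rule used by the filter. Then:*

*(a) $\max_{m,i}|G_m^i\cap\mathcal N|=o_P(N)$, whereas $|\mathcal N|\ge(v\tau-o_P(1))N$.*

*(b) $\log Z-\log\hat Z\ge\big(\tfrac12D_1v\tau^2-o_P(1)\big)N^2$.*

*(c) For any sample of ancestral lines, $\hat\alpha-\alpha\ge(1-o_P(1))(1-\alpha-\beta)\,vM/(2n)$, with asymptotic equality if $G_0$ is empty.*

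The proof is in Section S5. There we also show that the exact log Bayes factor $\log(Z_{ER}/Z_{PR})$ is $O_P(N)$ under either hypothesis. With polynomially many particles, the numerical error in each log-likelihood thus exceeds the difference of interest by a factor of at least order $N$. The bias in (c) has order at least $1/N$, while the standard error for $\alpha$ with the latent path known has order $N^{-3/2}$.

The mechanism resembles the limit on the speed of adaptation in asexual populations (Desai and Fisher, 2007). A correct proposal is rare, and its descendants need many rounds of resampling to become common.

### 4.2 Comparison with Reported Simulations

The estimation study of Zhu et al. uses $\lambda=10/3$, $p=0.7$, $q=0.3$, $\alpha=0.03$ and $\beta=0.01$. For these values (1) gives $H>1.48$, and $\exp(1.48\log^2N)$ is about $4\times10^{11}$ at $N=70$. Table 1 compares their estimates at this size with the expression in Theorem 4.1(c).

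| $M$ | 50 | 100 | 150 | 200 |
|---|---|---|---|---|
| Reported mean of $\hat\alpha$ | 0.050 | 0.064 | 0.075 | 0.083 |
| $\alpha+(1-\alpha-\beta)vM/(2n)$ | 0.043 | 0.057 | 0.070 | 0.083 |

*Table 1: Estimates of $\alpha=0.03$ with $N=70$ and $B=50{,}000$, from the supplement of Zhu et al. (2021).*

This comparison is only indicative. Our results are asymptotic and concern one EM update from the true parameters. At $N=30$ the expression overshoots the reported values.

## 5 Look-ahead and Testing of Percolation Regimes

### 5.1 A Polynomial-time Approximation

By Theorem 3.1(a), polynomially many states do not suffice with look-ahead $\delta\log N$ for any $\delta<u_*$. A larger multiple of $\log N$ removes the obstacle.

**Theorem 5.1.** *Assume (A1)–(A3) and $|G_0|\ge cN$ for some fixed $c>0$. Suppose the probabilities of the rule can be evaluated in polynomial time, as they can for ER and PR. There is a filter with look-ahead $O(\log N)$, using $N^{O(1)}$ states, arithmetic operations and random draws, such that $E|\hat Z/Z-1|\to0$ for data generated by the model.*

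The algorithm compares majority votes before and after each time to obtain a short list of states. It runs the forward recursion on these lists, and handles the last $O(\log N)$ snapshots by importance sampling. Since $c$ may be arbitrarily small, the record may begin well before a giant component forms.

### 5.2 Bayes Factor

Let $e_N=\sum_y\min\{f_{ER}(y),f_{PR}(y)\}$, the smallest sum of error probabilities attained by any test of ER against PR.

**Corollary 5.2.** *Compute $\hat Z_{ER}$ and $\hat Z_{PR}$ as in Theorem 3.1(b) or Theorem 5.1, under the assumptions of that theorem, and select the regime with the larger value. Each error probability is at most $2e_N+o(1)$. Hence this test is consistent whenever any test is.*

Both results are proved in Section S6.

## 6 Discussion

Under (A1)–(A3), the particle requirement of the RG-HMM is quasi-polynomial, and improved proposals cannot change its leading constant. The cost comes from committing to edge changes before the data have identified them. This suggests that practical effort should go into delayed decisions or smoothing.

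Several questions remain. We do not prove that the particle Bayes factor has the wrong sign below the threshold, since the two numerical errors may partly cancel. For the PR filter, Theorem 4.1 covers only polynomial $B$. The algorithm of Theorem 5.1 has a large exponent and does not cover an empty initial network. Our guarantees of relative accuracy concern the correctly specified likelihood at known parameters, and do not cover the full EM iteration.

## Supplementary Materials

Positive constants $c,C$ depend only on the fixed quantities and may change from line to line. "Whp" means with probability tending to one.

### S1 Preliminaries

The *skeleton* is the sequence of jump times and types. The rule does not affect the number of edges. Hence the skeleton has the same law under every rule, and given the skeleton, the pairs are still drawn successively from the rule. For jump $j$, let $w_j$ be its type, $e_j$ its pair, and $a_j$ the index of the first snapshot at or after it.

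Poisson tail bounds show that whp there are at most $2\lambda M$ jumps in total and at most $C\ell/\log\ell$ in each unit interval. For any fixed $A$, whp there are also at most $C_A\ell$ jumps in each interval of length $A\ell$. We work on these events. In particular, the graph always has at most $CN$ edges.

**Lemma S1.** *The types can be coupled to an unforced chain with matrix $\mathsf P$ so that the two differ at $O_P(1)$ jumps. Consequently $|G(t)|=|G_0|+vt+o_P(N)$, uniformly in $t\le M$.*

*Proof.* For the unforced chain, births minus deaths has positive drift, so its infimum is almost surely finite. Any initial run of births has positive probability. After a forced birth there is therefore probability at least $c$ that the graph is never empty again, and the number of forced jumps is $O_P(1)$.

Let the two chains move together when they agree and the jump is unforced, and independently otherwise. A disagreement begins only at a forced jump, and ends at each later jump with probability at least $\min_{w,w'}\mathsf P_{ww'}$. This proves the first claim. The second follows from the strong law of large numbers. ∎

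**Scores.** Let $\xi_i(e)$ equal $\log\frac{1-\beta}{\alpha}$ if $Y_i(e)=1$, and $\log\frac{\beta}{1-\alpha}$ otherwise. Put

$$S^w_{a,b}(e)=(2w-1)\sum_{i=a}^b\xi_i(e).$$

Given the latent process, the terms are bounded and independent over pairs and times. If $e$ has status $w$ at times $a,\dots,b$, the score has mean $D_w(b-a+1)$. If it has status $1-w$ at these times, then $E\exp S^w_{a,b}(e)=1$.

**Votes.** Set $Y_i=G_i=G_0$ for $i\le0$. Let $L=\lceil A\ell\rceil$, and let $V_m$ consist of the pairs present in more than half of $Y_{m-L+1},\dots,Y_m$. Fix $A\ge u_*$ so large that, by Hoeffding's inequality, the vote on a pair of constant status errs with probability at most $N^{-4}$. Then whp, for all $0\le m\le M$,

$$V_m\text{ agrees with }G_m\text{ on every pair with no jump in }(m-L,m].\tag{2}$$

**Coding inequality** (Barron, 1985). Let $Y'$ be a fixed subset of the snapshots, and let $Q(\cdot\mid Y')$ be a sub-probability on states. Since $E[Q(X_m\mid Y')/f(X_m\mid Y')]\le1$,

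$$P\big(f(X_m\mid Y')<N^{-2}Q(X_m\mid Y')\big)\le N^{-2}.\tag{3}$$

**Candidate lists.** For $m\le M-L$, let $\mathcal C_m$ contain the states whose graphs agree with $V_m$ outside $V_m\triangle V_{m+L}$, except on at most one pair. Set $\mathcal C_m=\emptyset$ if $|V_m\triangle V_{m+L}|>C\ell$, where $C\ell$ is our bound on the number of jumps in an interval of length $2L$. Thus $|\mathcal C_m|=N^{O(1)}$ for all data.

Call a jump a *repeat* in an interval if its pair has already jumped in that interval. Let $m_0=1$ under the assumptions of Theorem 5.1, and $m_0=\lceil M/2\rceil$ otherwise.

**Lemma S2.** *For skeletons in a set of probability $1-o(1)$, each interval $(m-L,m+L]$ with $m_0\le m\le M-L$ contains a repeat with conditional probability $O(\ell^2/N)$. Whp, for all these $m$, the interval contains at most one repeat, $X_m\in\mathcal C_m$, and $-\log f(X_m\mid Y)\le C\ell$.*

*Proof.* By Lemma S1, whp the graph has between $cN$ and $CN$ edges throughout these intervals. Given such a skeleton, each of the $O(\ell)$ jumps in an interval is a repeat with conditional probability $O(\ell/N)$, because the rule is bounded. One repeat therefore has probability $O(\ell^2/N)$, and two have probability $O(\ell^4/N^2)$. The latter bound can be summed over $m$.

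A pair that jumps at most once in $(m-L,m+L]$ has no jump in one of the two halves. By (2), at least one of $V_m$ and $V_{m+L}$ gives its status at time $m$. The two votes differ only on pairs that jump. Hence $X_m\in\mathcal C_m$. The last claim follows from (3), with $Q$ uniform on $\mathcal C_m$. ∎

### S2 Two Bounds for General Hidden Markov Models

For $d\ge-1$ define

$$I_m^d=\log\frac{f(X_m\mid Y)}{f(X_m\mid Y_{\le m+d})}.$$

**Lemma S3.** *Let $\epsilon\in(0,1)$.*

*(a) Every filter with $B$ states and look-ahead $d$ satisfies*
$$P(\hat Z\ge\epsilon Z)\le2\epsilon+\epsilon^{-1}P\big(\max_mI^d_m<\log(BM^2/\epsilon^4)\big).$$

*(b) Put $\eta=\epsilon+P(\max_mI_m^{-1}>\log(B\epsilon^2/M^3))$. The bootstrap filter satisfies*
$$E|\hat Z/Z-1|\le\eta+(\eta+e^\epsilon-1)^{1/2}.$$

*Proof of (a).* For a state $z$, let $\iota_m(z)=P(z\in\mathcal S_m\mid Y)$. This depends only on $Y_{\le m+d}$, and $\sum_z\iota_m(z)\le B$. Hence

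$$E\big[\iota_m(X_m)/f(X_m\mid Y_{\le m+d})\big]\le B.\tag{4}$$

Let $\mathcal A_m=\{z:\iota_m(z)\le\epsilon^2P(X_m=z\mid Y)/M\}$. With probability at least $1-\epsilon^2$, no $\mathcal S_m$ meets $\mathcal A_m$. In that case only paths avoiding every $\mathcal A_m$ contribute to $\hat Z$. The total weight of such paths, divided by $Z$, has mean at most $P(X_m\notin\mathcal A_m\text{ for all }m)$.

If $X_m\notin\mathcal A_m$ and $I_m^d\ge\log(BM^2/\epsilon^4)$, the ratio in (4) exceeds $BM/\epsilon^2$. The probability that this happens for some $m$ is at most $\epsilon^2$. Markov's inequality now gives (a).

*Proof of (b).* Fix $Y$ and a path $x$. Let $E^x$ refer to the conditional filter, in which one particle at each time $m$ is set to $x_m$ and the other $B-1$ are generated as usual. For a function $F$ of the particle states that is symmetric within each generation,

$$E[\hat w(x)F\mid Y]=f(x,Y)\,E^xF.\tag{5}$$

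This is the identity of Andrieu et al. (2010). To check it, fix the particle indices along an ancestral line. The denominators of its selection probabilities cancel the sums in $\hat Z$, leaving $B^{-M}f(x,Y)$ times the law of the other particles. There are $B^M$ index sequences.

Let $\hat Z_k$ and $Z_k$ be the estimated and exact likelihoods of $Y_{1:k}$, with $\hat Z_0=Z_0=1$. Put $h_{m,k}(z)=f(Y_{m:k}\mid X_m=z)$. Call $x$ *good* if

$$h_{m,k}(x_m)Z_{m-1}/Z_k\le B\epsilon/M\quad\text{for all }m\le k\le M.$$

Evaluate the left side at $X$ and call it $R_{m,k}$. Bayes' rule gives $R_{m,M}=\exp I_m^{-1}$. Also

$$\frac{R_{m,k}}{R_{m,M}}=\frac{f(Y_{>k}\mid Y_{\le k})}{f(Y_{>k}\mid X_m,Y_{\le k})}$$

has mean at most one. With probability at least $1-\epsilon$, all these ratios are at most $M^2/\epsilon$. Thus $\eta':=P(X\text{ is not good})\le\eta$.

For fixed $k$, set $T_m=\hat Z_{m-1}B^{-1}\sum_ih_{m,k}(X_m^i)$ and $T_0=Z_k$. Then $T_k=\hat Z_k$. Conditioning on generation $m-1$ gives

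$$E^xT_m=B^{-1}h_{m,k}(x_m)E^x\hat Z_{m-1}+(1-B^{-1})E^xT_{m-1}.$$

For good $x$, the numbers $r_k=E^x\hat Z_k/Z_k$ therefore satisfy $r_k\le1+(\epsilon/M)\sum_{m<k}r_m$. It follows that $r_M\le e^\epsilon$.

Put $U=\hat Z/Z$ and $U'=\sum_{x\text{ good}}\hat w(x)/Z$. By (5), $EU=1$, $EU'=1-\eta'$ and $E(U')^2\le E[U'U]\le e^\epsilon(1-\eta')$. Hence $E|U-U'|=\eta'$ and $E(U'-1)^2\le e^\epsilon-1+\eta'$. ∎

### S3 The Busiest Window

Define the following function of the skeleton:

$$\Phi_m^d=\ell\sum_{j:\,a_j\le m}\psi_{w_j}\Big(\frac{m+d+1-a_j}{\ell}\Big).$$

Only jumps in $(m-L,m]$ contribute to it.

Let $\delta<u_*$ and write $\Gamma=\Gamma_\delta$. The function $\Gamma$ is finite and smooth, with $\Gamma(0)=0$. It is convex, being the limit in (6) below. It grows superlinearly as $\theta\to\infty$, because $\rho$ is at least each diagonal entry of its matrix. The infimum defining $H(\delta)$ is therefore attained, and

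$$H(\delta)>\Gamma'(0)=\frac{\lambda}{p+q}\int_\delta^\infty(p\psi_1+q\psi_0)\,du>0.$$

This gives (1). For $\delta$ near zero the minimizers stay in a compact subset of $(0,\infty)$, so $H(\delta)\to H$. For $\delta\ge u_*$ we have $\Gamma_\delta=0$ and $H(\delta)=0$.

**Lemma S4.** *If $d/\ell\to\delta\in[0,u_*)$, then both $\max_{m\le M}\Phi_m^d$ and $\max_{M/2\le m\le3M/4}\Phi_m^d$ equal $(H(\delta)+o_P(1))\ell^2$.*

*Proof.* By Lemma S1 we may use the unforced chain, at a cost of $O_P(\ell)$ uniformly in $m$. Put $u_i=(m+d+1-i)/\ell$, and let $\mathsf P_i$ have entries $\mathsf P_{ww'}e^{\theta\psi_{w'}(u_i)}$. For $m\ge L$, the expectation of $e^{\theta\Phi_m^d/\ell}$ given $W_{m-L}$ is a row sum of

$$\prod_{i=m-L+1}^m\exp\{\lambda(\mathsf P_i-\mathrm{Id})\}.$$

Each factor is a positive matrix with the same Perron vector as $\mathsf P_i$. The normalized Perron vector is a smooth positive function of the entries. Consecutive vectors thus agree coordinatewise up to factors $1+O(1/\ell)$. Applying the $O(\ell)$ matrices in turn shows that each row sum is within a constant factor of the product of the Perron eigenvalues. Hence, for every real $\theta$ and either initial type,

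$$\ell^{-1}\log E\big[e^{\theta\Phi_m^d/\ell}\mid W_{m-L}\big]\to\Gamma(\theta).\tag{6}$$

For $\theta>0$ the corresponding upper bound also holds when $m<L$, since the omitted eigenvalues are at least one.

Take a minimizing $\theta$ in the definition of $H(\delta)$. For $\epsilon>0$, Markov's inequality gives

$$P\big(\Phi^d_m>(H(\delta)+\epsilon)\ell^2\big)\le N^{-1-\theta\epsilon+o(1)}.$$

A union bound over $m$ proves the upper estimate.

For the lower estimate we use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). It states that a finite differentiable limit in (6) implies a large deviation principle for $\Phi_m^d/\ell^2$, with speed $\ell$ and rate $\Gamma^*(y)=\sup_\theta\{\theta y-\Gamma(\theta)\}$. If $\Gamma'(0)<y<H(\delta)$, this supremum is attained at some $\theta>0$, and so

$$\Gamma^*(y)<\theta H(\delta)-\Gamma(\theta)\le1.$$

Consequently $\Phi_m^d>(H(\delta)-\epsilon)\ell^2$ has probability at least $N^{-1+c}$ given the skeleton up to time $m-L$, where $c$ depends on $\epsilon$. There are order $N/\ell$ disjoint windows of length $L$ in $[M/2,3M/4]$. Whp the event occurs in one of them. ∎

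### S4 Proof of Theorem 3.1

The next two lemmas identify $\Phi$ with the uncertainty about the current state.

**Lemma S5.** *Whp, $-\log f(X_m\mid Y_{<m})\le\Phi_m^{-1}+O(\ell^{7/4})$ for all $m\le M$.*

*Proof.* We describe $X_m$ by correcting $V_{m-1}$. Call a pair *active* if it jumps in $(m-L-1,m]$. There are $O(\ell)$ active pairs, and by (2) only these need correction.

For $w\in\{0,1\}$ and $\max(1,m-L)\le a\le m$, form the list

$$\mathcal L_{a,w}=\big\{e:\ V_{m-1}(e)=1-w,\ \ S^w_{a,m-1}(e)\ge D_w(m-a)-\ell^{2/3}\big\}.$$

It depends only on $Y_{<m}$.

Condition on the latent process. On (2), an inactive member of the list has status $1-w$ throughout the window. There are at most $CN^{1+w}$ inactive pairs with that status. By Markov's inequality, each passes the score threshold with probability at most $\exp\{-D_w(m-a)+\ell^{2/3}\}$, independently of the others. A sum of independent indicators exceeds six times its mean plus $\ell^2$ with probability at most $2^{-\ell^2}$. So whp, for all $m,a,w$,

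$$\log|\mathcal L_{a,w}|\le\ell\psi_w((m-a)/\ell)+2\ell^{2/3}.\tag{7}$$

Now take an active pair whose last jump up to time $m$ has index $a$ and type $w$. Call it *exceptional* if it fails the score threshold for $(a,w)$. By Hoeffding's inequality this has probability at most $e^{-c\ell^{1/3}}$, independently over pairs. The probability of at least $\ell^{3/4}$ exceptional pairs is at most $2^{C\ell}e^{-c\ell^{13/12}}=o(1/M)$.

Encode $W_m$ and the number of corrections, which is at most $C\ell$. For each correction, record whether the pair is exceptional. If it is, name it among all $n$ pairs. Otherwise give $(a,w)$ and its position in $\mathcal L_{a,w}$. Choosing every field uniformly defines a sub-probability $Q(\cdot\mid Y_{<m})$. Distinct corrected pairs have distinct last jumps, so (7) gives

$$-\log Q(X_m\mid Y_{<m})\le\Phi_m^{-1}+O(\ell^{5/3})+O(\ell^{7/4}).$$

Apply (3) and a union bound over $m$. ∎

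**Lemma S6.** *Let $d=\lfloor\delta\ell\rfloor$ with $0\le\delta<u_*$, and let $m\in[M/2,3M/4]$ be chosen as a function of the skeleton. Whp,*
$$-\log f(X_m\mid Y_{\le m+d})\ge\Phi_m^d-2\ell^{3/2}.$$

*Proof.* Put $s=m-L$ and $t=m+d$. Condition on a skeleton as in Lemma S2, and on the latent process and observations up to time $s$. The function $f(\cdot\mid Y_{\le t})$ continues to denote the original conditional law at index $m$.

Number the jumps in $(s,t]$ as $1,\dots,r$, where $r=O(\ell)$. Let $\mathcal H$ be the set of jumps that contribute positively to $\Phi_m^d$. Then

$$\Phi_m^d=\ell\sum_{j\in\mathcal H}(1+w_j)-\mu,\qquad\text{where }\ \mu=\sum_{j\in\mathcal H}D_{w_j}(t+1-a_j).$$

Call $\mathbf e=(e_1,\dots,e_r)$ *admissible* if its entries are distinct, its births lie outside $G_s$, and its deaths lie in $G_s$. By Lemma S2 the true sequence is admissible whp. There are at most $CN^{1+w_j}$ choices for $e_j$. Since the rule is bounded, each admissible sequence has probability at most $\prod_jCN^{-1-w_j}$.

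Write $\mathbf e'=(e_j)_{j\notin\mathcal H}$. Let $Q_{\mathbf e'}$ be the law of $Y_{s+1:t}$ when only these changes are applied to $G_s$, at their respective times. The law given $\mathbf e$ has density $e^\Sigma$ with respect to $Q_{\mathbf e'}$, where

$$\Sigma=\sum_{j\in\mathcal H}S^{w_j}_{a_j,t}(e_j).$$

Given $\mathbf e$, this sum has mean $\mu$ and variance $O(\ell^2)$. Thus $\Sigma\le\mu+\ell^{3/2}$ whp.

Let $h=\Phi_m^d-2\ell^{3/2}$. For given data, at most $e^h$ states have conditional probability above $e^{-h}$. Given $\mathbf e'$, the graph $G_m$ determines the set $\{e_j:j\in\mathcal H\}$. Hence at most $e^hr!$ admissible sequences extending $\mathbf e'$ lead to one of these states.

Sum first over these sequences, then over the data under $Q_{\mathbf e'}$, and then over $\mathbf e'$. The probability that $\mathbf e$ is admissible, $\Sigma\le\mu+\ell^{3/2}$ and $f(X_m\mid Y_{\le t})>e^{-h}$ is at most

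$$C^r\,r!\,e^{h+\mu+\ell^{3/2}}\prod_{j\in\mathcal H}N^{-1-w_j}=\exp\{-\ell^{3/2}+O(\ell\log\ell)\}\to0.\qquad∎$$

*Proof of Theorem 3.1.* Since $f(X_m\mid Y)\le1$, Lemmas S4 and S5 give $\max_mI_m^{-1}\le(H+o_P(1))\ell^2$. Apply Lemma S3(b), let $N\to\infty$, and then let $\epsilon\to0$. This proves (b).

Part (a) is vacuous for $\delta\ge u_*$. Otherwise, regard the filter as having look-ahead $d=\lfloor\delta\ell\rfloor$, and choose $m$ to maximize $\Phi_m^d$ on $[M/2,3M/4]$. Lemmas S2, S4 and S6 give $I_m^d\ge(H(\delta)-o_P(1))\ell^2$. By Lemma S3(a), $\limsup P(\hat Z\ge\epsilon Z)\le2\epsilon$ for every $\epsilon\in(0,1)$. This proves (a). ∎

### S5 Proof of Theorem 4.1

Let $J=\lceil C\ell/\log\ell\rceil$ for the PR filter, with $C$ large in terms of $b$, and let $J=\lceil\ell^2\rceil$ for the ER filter. Whp none of the $BM$ propagation steps has more than $J$ jumps. We may therefore condition each Poisson count to be at most $J$, since the modified filter can be coupled to agree with the original whp. Every particle then has $O(N\ell^2)$ edges.

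Condition on a latent process satisfying the bounds of Section S1. Then $|\mathcal N|\le CN$, and $|G_m\setminus G_0|\ge vm-o(N)$ uniformly in $m$.

**Part (a), PR filter.** Condition also on $Y$. Call a proposed birth a *hit* if it lies in $\mathcal N$. Each jump is a hit with conditional probability at most $C/N$.

Let $k=\lfloor\sqrt{\log\ell}\rfloor$, and fix a particle at time $s$. Call its descendants the *family*. For $j\le k$, let $F_j$ be the average of $N^{h/2}$ over the family at time $s+j$, where $h$ counts a member's hits along its ancestral line since time $s$. Set $F_j=0$ if the family is extinct. Then $F_0=1$.

Members of the family differ on at most $2kJ$ pairs, so their weights differ by a factor of at most $e^{CkJ}$. Condition on the current generation and on which indices of the next generation belong to the family. Those particles choose their parents within the family, in proportion to weight. Propagation multiplies the mean of $N^{h/2}$ by at most $(1+CN^{-1/2})^J\le2$. Hence

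$$EF_{j+1}\le2e^{CkJ}EF_j.$$

Since $k^2J=O(\ell)$, we obtain $EF_j\le N^C$ for $j\le k$.

A member with at least $h_0$ hits forces $F_j\ge N^{h_0/2}/B$. This has probability at most $BN^{C-h_0/2}$. For a large constant $h_0$, we can sum over all starting particles, all $s$ and all $j$. Whp every ancestral line then has at most $h_0\lceil M/k\rceil=o(N)$ hits.

**Part (a), ER filter.** Take $k=\lfloor c\ell\rfloor$, with $c$ so small that $\min(\alpha,\beta)^k\ge N^{-1/4}$. For $s$ a multiple of $k$ and $j\le k$, classify the pairs by their pattern $(Y_{s+1}(e),\dots,Y_{s+j}(e))$. Each class has expected size at least $nN^{-1/4}$, and there are polynomially many classes in all. By Chernoff's bound, whp every class has at least $2N^{3/2}$ members.

Condition on such a $Y$ and on the filter at time $s$. Consider a particle at that time with graph $G$, and a permutation of the pairs that fixes each edge of $G$ and preserves the classes. Applying it to all descendants of this particle preserves their weights and their ER transition probabilities. It therefore preserves the law of the particle system up to time $s+j$.

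Now fix a particle index at time $s+j$. Condition on its ancestor at time $s$, with graph $G$, and on how many edges outside $G$ it has in each class. By the invariance above, these edges form independent uniform subsets of the classes with $G$ removed. There are at most $kJ$ such edges, and each class retains at least $N^{3/2}$ pairs. The probability that $h$ or more lie in $\mathcal N$ is at most

$$(kJ\cdot CN^{-1/2})^h\le N^{-h/3}.$$

Take $h=\lceil3\log B/\ell\rceil+6$ and sum over the $BM$ particles. Whp each particle contains at most

$$h\lceil M/k\rceil=O\big(N(\ell+\log B)/\ell^2\big)=o(N)$$

members of $\mathcal N$.

**Part (b).** Given the latent process, the particles at time $m$ are independent of $Y_m$. For a particle with graph $G$,

$$\log\frac{f(Y_m\mid G)}{f(Y_m\mid G_m)}=\sum_{e\in G\setminus G_m}\xi_m(e)-\sum_{e\in G_m\setminus G}\xi_m(e).$$

This has conditional mean at most $-D_1|G_m\setminus G|$, and consists of $O(N\ell^2)$ bounded independent terms. Since $\log(BM)=O(\ell^2)$, Hoeffding's inequality shows that whp all the deviations are $O(\sqrt N\ell^2)$. By (a), $|G_m\setminus G|\ge vm-o_P(N)$ uniformly. Bounding each average weight by the largest weight gives

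$$\log\hat Z\le\log f(Y\mid X)-\tfrac12D_1vM^2+o_P(N^2).$$

Under ER and PR, each available pair has probability at least $n^{-2}$. The realized types and the realized numbers of jumps per interval have joint probability at least $e^{-CN}/\lceil2\lambda M\rceil!$. The true path therefore has probability at least $e^{-CN\ell}$ under the filter's rule. Hence $\log Z\ge\log f(Y\mid X)-CN\ell$, which proves (b).

**Part (c).** Put $\zeta_m(e)=Y_m(e)-E[Y_m(e)\mid X]$. For a particle graph $G$ at time $m$,

$$\sum_{e\notin G}(Y_m(e)-\alpha)=(1-\alpha-\beta)|G_m\setminus G|+\sum_e\zeta_m(e)-\sum_{e\in G}\zeta_m(e).$$

The middle term, summed over $m$, is $O_P(N^{3/2})$. The last term is uniformly $O(\sqrt N\ell^2)$ whp, as in (b). Summing along any ancestral line therefore gives at least $(1-\alpha-\beta)vM^2/2-o_P(N^2)$. If $G_0$ is empty, the bound $|G_m\setminus G|\le|G_m|=vm+o_P(N)$ gives the matching upper estimate. Every line has $(1-o(1))Mn$ non-edges in total, and (c) follows. ∎

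**Size of the exact Bayes factor.** For one jump, the Kullback–Leibler divergence of PR from ER is at most $\log2$. For the other direction, rank the $k$ available pairs from least to most preferred. A pair in a tie occupying ranks $r_0+1,\dots,r_1$ has PR probability $(r_0+r_1)/k^2$. The pair of rank $r$ thus has probability at least $r/k^2$, and the divergence is at most $k^{-1}\sum_r\log(k/r)\le1$.

By the chain rule and data processing, both divergences between the laws of $Y$ are at most $\lambda M$. The negative part of a log-likelihood ratio has mean at most one under its numerator. Hence $E|\log(Z_{ER}/Z_{PR})|\le\lambda M+2$ under either hypothesis.

### S6 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Let $s=M-L$ and $J=\lceil C\ell/\log\ell\rceil$. Restrict attention to latent histories with the following properties:

1. $X_m\in\mathcal C_m$ for $1\le m\le s$.
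2. Each unit interval up to time $s$ has at most $J$ jumps and at most one repeat.
3. The interval $(s,M]$ has at most $C\ell$ jumps and no repeat.

Let $Z^\circ\le Z$ be their contribution to the likelihood. By Section S1 the true history has these properties whp, so $E[1-Z^\circ/Z]\to0$.

*Forward recursion.* Under property 2, a passage from $G$ to $G'$ changes each pair of $G\triangle G'$ once, and possibly one other pair twice. There are at most $(n+1)J!=N^{O(1)}$ such sequences, so we can sum their probabilities directly. The forward recursion on the lists $\mathcal C_m$ then takes polynomial time. For each $z\in\mathcal C_s$ it returns the restricted forward probability $F(z)\le f(X_s=z,Y_{1:s})$.

*The last window.* Enumerate $z\in\mathcal C_s$ and all feasible sequences $\sigma=(a_j,w_j)_{j\le r}$ of snapshot indices and types in $(s,M]$, with $r\le C\ell$. There are $2^{O(\ell)}=N^{O(1)}$ possibilities. The pair $(z,\sigma)$ determines the number $k_j$ of available pairs at jump $j$. For $\mathbf e$ admissible in the sense of Lemma S6, define

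$$\nu(\mathbf e)=P(\sigma\mid z)\,f(Y_{s+1:M}\mid z,\sigma,\mathbf e)\prod_{j=1}^r\frac K{k_j}.$$

Let $\omega(\mathbf e)$ be the product of the rule's selection probabilities along $\mathbf e$, divided by $\prod_j(K/k_j)$. Then $0\le\omega\le1$, and

$$Z^\circ=\sum_{z,\sigma}F(z)\sum_{\mathbf e}\nu(\mathbf e)\,\omega(\mathbf e).$$

On admissible sequences, $\nu(\mathbf e)$ is proportional to $\prod_j\exp S^{w_j}_{a_j,M}(e_j)$. Scan the $n$ pairs in order, assigning each to at most one eligible jump and recording the subset of jumps assigned so far. This dynamic program computes $\bar\nu(z,\sigma)=\sum_{\mathbf e}\nu(\mathbf e)$ in $O(nr2^r)$ operations. Tracing it backward samples exactly from $\nu/\bar\nu$.

Define $\hat Z$ by replacing each inner sum in $Z^\circ$ with $\bar\nu$ times the average of $\omega$ over $R$ independent samples. Each retained history receives its correct weight in expectation. This is a filter with look-ahead $L$, whose states after time $s$ are those of the sampled paths.

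*Error.* Since $0\le\omega\le1$,

$$E\big[|\hat Z-Z^\circ|\,\big|\,Y\big]\le R^{-1/2}\sum_{z,\sigma}F(z)\,\bar\nu(z,\sigma).$$

Dividing by $Z=f(Y)$ and taking expectations amounts to summing the right side over all values of $Y$. There are at most $\prod_jk_j$ admissible sequences, so the sum of $\bar\nu(z,\sigma)$ over $Y_{s+1:M}$ is at most $K^rP(\sigma\mid z)$. Together with $F(z)\le f(X_s=z,Y_{1:s})$, this gives

$$E\big[|\hat Z-Z^\circ|/Z\big]\le R^{-1/2}K^{C\ell}.$$

Take $R=\lceil NK^{2C\ell}\rceil=N^{O(1)}$. ∎

*Proof of Corollary 5.2.* Under ER, an error requires $\hat Z_{ER}<Z_{ER}/2$ or $\hat Z_{PR}\ge Z_{ER}/2$. The first event has probability $o(1)$. Since $E[\hat Z_{PR}\mid Y]\le Z_{PR}$ for all data, the second has probability at most

$$E_{ER}\min\{1,2Z_{PR}/Z_{ER}\}\le2e_N.$$

The argument under PR is the same. ∎
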